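\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\bx{\mathbf{x}}
\def\CC{\mathcal{C}}
\def\CD{\mathcal{D}}
\def\CK{\mathcal{K}}
\def\CM{\mathcal{M}}
\def\CS{\mathcal{S}}
\def\CL{\mathcal{L}}

\begin{document}

\title{Non-Flatness on a Straight Course of the Generic Under-Actuated Surface Vessel with Linear Sway--Roll Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klotz and Vassiliou recently found a flat output for the planar under-actuated surface vessel. It is singular on every straight course. We show that for generic vessels with roll such a singularity cannot be avoided. We treat vessels whose lateral motion is a controllable linear system of order $n\geq 2$ driven by the Coriolis force, and whose effective mass ratio $\gamma$ satisfies $2\gamma\notin\{0,1,2,\ldots\}$. These vessels are flat on an open dense set. On a straight course they have no smooth flat output of any order, even when the linear approximation is controllable, and even after auxiliary states and inputs are adjoined. The non-circular planar vessel, which has $n=1$, is not decided.
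\end{abstract}

\section{Introduction}\label{intro}

A flat output turns motion planning and tracking into linear problems, but only where it is regular. For a surface vessel the most important motion is the straight course. Klotz and Vassiliou \cite{KV} overturned a widely held belief by proving that the planar under-actuated vessel with a non-circular hull is flat. The Jacobian determinant of their linearizing transformation vanishes, however, whenever the heading is held constant. A circular hull, the hovercraft, has a different flat output that is regular in straight forward motion \cite{SiraRamirez}. One would like to know whether a better choice of flat output can do the same for a realistic hull.

We consider a vessel with position $\bx\in\R^2$, heading $\theta$, surge, sway and yaw velocities $u,v,r$, and a lateral state $\zeta\in\R^n$. With $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$, the model is
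\begin{equation}\label{vessel}
\begin{aligned}
&\dot{\bx}=ue+ve^\perp, && \dot\theta=r,\\
&\dot\zeta=A\zeta+(b_1-ub)r,\qquad && v=c\zeta+c_1r,\\
&\dot u=\Phi_1+u_1, && \dot r=\Phi_2+u_2 .
\end{aligned}
\end{equation}
The inputs are the surge force $u_1$ and the yaw moment $u_2$. The matrix $A$, the columns $b,b_1$, the row $c$ and the scalar $c_1$ are constant, and $\Phi_1,\Phi_2$ are any smooth functions of the state. We call $\gamma=cb$ the \emph{effective mass ratio}. Our hypotheses are
\begin{itemize}
\item[(H1)] the pair $(A,b)$ is controllable;
\item[(H2)] $n\geq 2$ and $2\gamma\notin\{0,1,2,\ldots\}$.
\end{itemize}

The model of \cite{KV} has $n=1$, with $\dot v=-\gamma ur-\beta v$. The standard manoeuvring equations with a small roll angle $\varphi$ \cite{Fossen}, \cite{SonNomoto}, taken with linear damping, are
\begin{equation}\label{roll}
\begin{aligned}
&m_{22}\dot v+m_{24}\ddot\varphi+m_{26}\dot r+m_{11}ur+d_{22}v+d_{24}\dot\varphi+d_{26}r=0,\\
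&m_{24}\dot v+m_{44}\ddot\varphi+m_{46}\dot r-m_{15}ur+d_{42}v+d_{44}\dot\varphi+d_{46}r+g_4\varphi=0.
\end{aligned}
\end{equation}
They take the form \eqref{vessel} with $n=3$, where $\zeta$ is $(v,\dot\varphi,\varphi)$ shifted by a multiple of $r$, and
$$
\gamma=\frac{m_{11}m_{44}+m_{15}m_{24}}{m_{22}m_{44}-m_{24}^2}.
$$
Hypothesis (H1) holds when $m_{24}=m_{15}=d_{24}=0$ and $d_{42}\neq0$, and hence off a proper algebraic set of coefficients. Thus the generic vessel \eqref{roll} satisfies both hypotheses. Finite-dimensional linear models of fluid memory also fit \eqref{vessel}, with larger $n$.

We prove two results. Under (H1) the vessel is flat on an open dense set (Theorem \ref{flatThm}). Under (H1) and (H2) it is not flat on any straight course, and neither is any system obtained from it by adjoining auxiliary states and inputs (Theorem \ref{mainThm}). The second is the main result. It places no bound on the order of the flat output and assumes neither analyticity nor symmetry. It does not cover $n=1$; Appendix \ref{appB} explains why.

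\subsection{Differential flatness at a point}\label{flatSub}

Since $u_1,u_2$ may be traded for $\dot u,\ddot\theta$, the infinite prolongation of \eqref{vessel} has coordinates $t,\bx,\zeta,u^{(l)},\theta^{(l)}$, $l\geq0$. An \emph{extension} of the vessel adjoins finitely many free inputs $w$ and finitely many states $\eta$ governed by
\begin{equation}\label{ext}
\dot\eta=g\big(t,\bx,\zeta,\eta,u,\theta,w,\ldots,u^{(k)},\theta^{(k)},w^{(k)}\big),
\end{equation}
with $g$ smooth. The vessel is an extension of itself. So is a model with all six degrees of freedom in which heave and pitch do not enter the kinematic and lateral equations of \eqref{vessel}, as in the usual small-amplitude approximation.

Let $\CM$ be the infinite prolongation of an extension, with the product topology, and let $D$ be its total time derivative. Smooth functions on $\CM$ depend on finitely many coordinates. We use the standard local notion of flatness \cite{FLMR}, allowing explicit time dependence.

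\begin{definition}
The system is \emph{flat at a point} of $\CM$ if on a neighbourhood there are smooth functions $y^1,\ldots,y^m$ such that $t$ and the $y^i_l=D^ly^i$ have independent differentials, and every coordinate of $\CM$ is a smooth function of finitely many of them. A point is \emph{on a straight course} if $\theta^{(l)}=0$ for all $l\geq1$.
\end{definition}

At an equilibrium, dynamic feedback linearization requires a controllable linear approximation \cite{CLM}. Kaminski, L\'evine and Ollivier \cite{KLO} call a singular point of a flat system \emph{intrinsic} if no flat output is regular there. They show that loss of controllability of the linearized system forces such a singularity, and they report knowing no intrinsic singularity of another kind. The vessels above supply examples.

The difficulty is that the order of a flat output is not known in advance; see \cite{AP}, \cite{GKS} for what can be done with bounded order. The classical obstructions valid at all orders are the ruled manifold criterion \cite{Sluis}, \cite{Rouchon}, \cite{Pomet}, which goes back to Hilbert \cite{Hilbert}, and the theorem of Martin and Rouchon on two-input driftless systems \cite{MR}. Neither applies to our vessels, which have drift and are flat on a dense set.

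Like Hilbert's, our argument exploits polynomial dependence on derivatives. We apply it to a finite-dimensional family of heading manoeuvres that accumulates at the straight course. A flat output regular there would produce an integrable differential form that is polynomial in the parameters of the family. We may then let the parameters tend to infinitely fast turns, far outside the domain of the flat output, where we find a contradiction.

\section{Flat Outputs of the Vessel}\label{flatSect}

In \cite{KV} one component of the flat output is $\theta$ and the other is linear in position and sway. The same choice works for \eqref{vessel}. Once $\theta(t)$ is prescribed, $(\bx,\zeta)$ obeys a linear time-varying system with the single input $u$:
$$
\frac{d}{dt}(\bx,\zeta)=\mathbf{A}(\bx,\zeta)+uG_0+r(c_1e^\perp,b_1),
$$
where $\mathbf{A}(\bx,\zeta)=((c\zeta)e^\perp,A\zeta)$ and $G_0=(e,-rb)$. Following the classical theory of such systems \cite{SM}, put
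$$
G_{l+1}=DG_l-\mathbf{A}G_l,\qquad \delta=\det(G_0,\ldots,G_{n+1}),\qquad h=\det(G_0,\ldots,G_n,\,\cdot\,).
$$
By rotational invariance, $\delta$ is a polynomial in $r,\dot r,\ldots,r^{(n+1)}$.

Let $h_0=h$ and $h_{i+1}=Dh_i+h_i\mathbf{A}$. Then
\begin{equation}\label{leibniz}
D(h_iG_l)=h_{i+1}G_l+h_iG_{l+1},
\end{equation}
so $h_iG_l=0$ for $i+l\leq n$ and $h_iG_l=\pm\delta$ for $i+l=n+1$. Where $\delta\neq0$, the covectors $h_0,\ldots,h_{n+1}$ are therefore a basis. For $i\leq n+1$, the $i$th derivative of $h(\bx,\zeta)$ is $h_i(\bx,\zeta)$ plus a function of the jet of $\theta$. The next derivative contains $\pm\delta u$. Hence $[h(\bx,\zeta),\theta]$ is a flat output where $\delta\neq0$.

To see that $\delta\not\equiv0$ we use the adjoint system. For a covector $(P,\mu)\in\R^2\times\R^n$ write
$$
E=P\cdot e,\quad N=P\cdot e^\perp,\quad p_j=\mu A^jb,\quad p=p_0,\quad \nu=p_1+\gamma N .
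$$
Thus $\partial_\theta E=N$ and $\partial_\theta N=-E$. By (H1), $p_0,\ldots,p_{n-1}$ are linear coordinates for $\mu$. A \emph{costate} of a heading $\theta(t)$ is a solution of the adjoint system that annihilates $G_0$:
\begin{equation}\label{adjoint}
\dot P=0,\qquad \dot\mu=-\mu A-Nc,\qquad E=rp .
\end{equation}
It annihilates every $G_l$, and it satisfies
\begin{equation}\label{pj}
\dot p_j=-p_{j+1}-(cA^jb)N,\qquad\text{in particular}\quad \dot p=-\nu .
\end{equation}
Where $p\neq0$, equations \eqref{adjoint} say that $(\theta,P,\mu)$ is an integral curve of
\begin{equation}\label{X}
X=\frac{E}{p}\,\partial_\theta-(\mu A+Nc)\,\partial_\mu .
\end{equation}
For $l\geq1$, the function $X^l\theta$ is a polynomial in the $n+1$ ratios $E/p,N/p,p_1/p,\ldots,p_{n-1}/p$, and it vanishes at $P=0$. So $X\theta,\ldots,X^{n+2}\theta$ satisfy a nontrivial polynomial relation.

Choose a heading with $r\neq0$ whose derivatives violate this relation on an interval, and suppose $\delta\equiv0$. On a subinterval the $G_l$ span a proper subbundle invariant under $d/dt-\mathbf{A}$, so there is a nonzero costate. By the choice of heading it has $p\equiv0$. Then $E\equiv0$, so $P=0$, and \eqref{pj} gives $\mu=0$. This is a contradiction, and we obtain the following extension of the theorem of \cite{KV}.

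\begin{theorem}\label{flatThm}
Under {\rm(H1)}, $\delta$ is a nonzero polynomial, and the vessel \eqref{vessel} is flat on the open dense set $\delta\neq0$, with flat output $[h(\bx,\zeta),\theta]$.
\end{theorem}

On a straight course $G_1=0$, so $\delta=0$. This is not, in general, a failure of linear controllability. Linearize about $\theta=0$, $\zeta=0$, $u=u_*$. The longitudinal part is a double integrator. The lateral part, with cross-track position $x_2$ and with $r$ driven through an integrator, is
\begin{equation}\label{lin}
\dot x_2=u_*\theta+c\zeta+c_1r,\qquad \dot\theta=r,\qquad \dot\zeta=A\zeta+(b_1-u_*b)r .
\end{equation}
By the eigenvector test, \eqref{lin} is controllable if $u_*\neq0$, $A$ is invertible and $(A,b_1-u_*b)$ is controllable. Under (H1) the last condition excludes only finitely many speeds, and no nonzero speed if $b_1=0$.

\section{Singular Headings of the Vessel}\label{singSect}

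From now on (H1) and (H2) are in force. The integral curves of $X$ give the \emph{singular headings}, along which surge alone fails to control $(\bx,\zeta)$. We parametrize them by the $(n+2)$-dimensional manifold
$$
\CC=\{(\theta,P,\mu): |P|=1,\ p\neq0\},
$$
to which $X$ is tangent. Each $\sigma\in\CC$ determines the heading jet $J(\sigma)=(\theta,X\theta,X^2\theta,\ldots)$. Since $X^l\theta$ is homogeneous of degree zero in $(P,\mu)$ and vanishes at $P=0$ for $l\geq1$,
\begin{equation}\label{limit}
J(\theta,P,\mu/\varepsilon)\longrightarrow(\theta,0,0,\ldots)\qquad\text{as }\varepsilon\to0 .
\end{equation}
So the singular headings accumulate at every straight course.

\begin{lemma}\label{corank}
On an open dense set $\CC_0\subset\CC$, the covectors annihilating all the $G_l$ at $J(\sigma)$ are the multiples of $(P,\mu)$, and $\theta,X\theta,\ldots,X^{n+1}\theta$ are local coordinates.
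\end{lemma}

\begin{proof}
Let $E\neq0$ at $\sigma$. The heading through $\sigma$ is analytic, so a covector $(P',\mu')$ annihilating all the $G_l$ extends to a costate of that heading. If $P'=0$, then $p'\equiv0$, and $\mu'=0$ by \eqref{pj}. Hence, if there are two independent costates, every $P'$ occurs. Take the one with $E'=N$ and $N'=-E$. By \eqref{adjoint} and \eqref{pj}, $p'_j=R_j(\sigma)$, where
$$
R_0=\frac{Np}{E},\qquad R_{j+1}=-XR_j+(cA^jb)E .
$$
In particular $R_1=(1+\gamma)E+N(N+\nu)/E$. By the Cayley--Hamilton theorem, a fixed combination $R_n+\sum_{j<n}a_jR_j$ vanishes at $\sigma$.

This rational function is not identically zero. For $j\geq1$ we have $R_j=p^{1-j}(\phi_j+O(p))$, with $\phi_{j+1}=-(E\partial_\theta+(j-1)\nu)\phi_j$. By induction $E\phi_j$ is a polynomial, and
$$
E\phi_j\equiv N(N+\nu)\prod_{i=0}^{j-2}(N-i\nu)\pmod E .
$$
Since $n\geq2$, the linear forms $E,N,p,\nu$ are independent. So $R_n$ has a pole of order exactly $n-1$ along $p=0$, which the earlier $R_j$ cannot cancel. This proves the first claim off a nowhere dense set.

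Off that set, $J(\sigma)$ determines $(P,\mu)$ up to sign. If $\theta,\ldots,X^{n+1}\theta$ were dependent on an open set, then on a smaller one some $X^i\theta$ with $i\leq n+1$ would be a function of its predecessors. The same would hold for all higher derivatives, and $J$ would have fibres of positive dimension.
\end{proof}

On a small open subset of $\CC_0$ we may thus regard $P$, $\mu$ and the $X^l\theta$ as functions of $\theta,\ldots,\theta^{(n+1)}$, and so as functions on $\CM$. Put
$$
\Delta=\theta^{(n+2)}-X^{n+2}\theta,\qquad \CS=\{\theta^{(l)}=X^l\theta\ \text{ for all } l\geq n+2\}\subset\CM .
$$
The vector field $D$ is tangent to $\CS$. On functions of $\sigma$ it acts as $X+\Delta\,\partial$, where $\partial=\partial/\partial\theta^{(n+1)}$. Solve $XZ_0=r(c_1N+\mu b_1)$ locally on $\CC_0$ and define
$$
Z=P\cdot\bx+\mu\zeta-Z_0,\qquad q=\partial P\cdot\bx+(\partial\mu)\zeta-\partial Z_0 .
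$$
Equations \eqref{vessel} and \eqref{adjoint} give the conservation law
\begin{equation}\label{cons}
DZ=q\,\Delta .
\end{equation}

The covector $(\partial P,\partial\mu)$ is nonzero and $P\cdot\partial P=0$, so it is not a multiple of $(P,\mu)$. By Lemma \ref{corank} it fails to annihilate some $G_l$. Apply \eqref{leibniz} on $\CS$ with this covector in place of $h$. It follows that some derivative $D^lq$ contains $u$ with a nonzero coefficient, and then $D^{l+i}q$ contains $u^{(i)}$. This proves

\begin{lemma}\label{free}
On no open subset of $\CS$ are all the $D^lq$ functions of one finite set of smooth functions.
\end{lemma}

\section{Flat Outputs along the Singular Headings}\label{normalSect}

Suppose now that the extension has a flat output $y^1,\ldots,y^m$ on an open set that meets $\CS$. We shall contradict Lemma \ref{free}, so we may pass to smaller nonempty open sets whenever convenient.

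Consider the 1-forms of $\CM$ at points of $\CS$, taken modulo $dt$, with coefficients that are smooth functions on $\CS$. Since $D$ is tangent to $\CS$, it acts on them by Lie differentiation. The $dy^i_l$ form a basis. Expand $d\theta$ in this basis, and number the $y^i$ so that $y^1$ occurs. After shrinking, the highest derivative of $y^1$ that occurs is $y^1_\rho$, with a nowhere vanishing coefficient $a$. Away from $\CS$ the heading may involve higher derivatives of $y^1$, but this will not matter.

The form $d\theta^{(l)}$ then has order $\rho+l$ in $y^1$, with the same leading coefficient $a$. Hence
\begin{equation}\label{basis}
dy^1_0,\ldots,dy^1_{\rho-1};\qquad d\theta^{(l)}\ \ (l\geq0);\qquad dy^i_l\ \ (i\geq2,\ l\geq0)
\end{equation}
is another basis. Pulling back to $\CS$ merely expresses the $d\theta^{(l)}$ with $l\geq n+2$ through the earlier ones. Therefore
$$
t,\qquad y^1_0,\ldots,y^1_{\rho-1},\qquad \sigma,\qquad y^i_l\ \ (i\geq2,\ l\geq0)
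$$
are independent on $\CS$, and each smooth function on $\CS$ is locally a function of finitely many of them.

We express $y^1_\rho$ and $Z$ in this way. Choose $K$ larger than the order of every $y^i_l$, $i\geq2$, that occurs in either expression, and let
$$
\xi=\big(y^1_0,\ldots,y^1_{\rho-1};\ y^i_0,\ldots,y^i_K,\ i\geq2\big).
$$
Solving the expansion of $d\theta$ for $dy^1_\rho$ shows that, on $\CS$,
$$
y^1_\rho=U(t,\xi,\theta),\qquad \partial_\theta U=1/a\neq0 .
$$
The essential point is that \emph{no derivative of $\theta$ appears in $U$}.

By \eqref{cons}, $D(dZ)=q\,d\Delta$ along $\CS$. Here $d\Delta$ has order $\rho+n+2$ in $y^1$, with leading coefficient $a$. So $dZ$ has order at most $\rho+n+1$, with coefficient $qa$ at that order. In the basis \eqref{basis}, it therefore contains $q\,d\theta^{(n+1)}$ and no higher $d\theta^{(l)}$.

Finally, put $T=\partial/\partial y^1_{\rho-1}$ (or $T=0$ if $\rho=0$), and
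$$
f_0=\partial_t+\sum_{l<\rho-1}y^1_{l+1}\frac{\partial}{\partial y^1_l}
+\sum_{i\geq2,\ l<K}y^i_{l+1}\frac{\partial}{\partial y^i_l},
\qquad g_i=\frac{\partial}{\partial y^i_K}\quad(i\geq2).
$$
We have obtained the following normal form.

\begin{proposition}\label{normal}
On functions of $(t,\xi,\sigma)$ the total derivative of $\CS$ is $f+X+\sum_{i\geq2} y^i_{K+1}g_i$, where
$$
f=f_0+U(t,\xi,\theta)\,T,\qquad \partial_\theta U\neq0,
$$
and $f_0,T,g_i$ do not depend on $\sigma$. In these coordinates
$$
(f+X)Z=0,\qquad g_iZ=0,\qquad q=\partial Z/\partial\theta^{(n+1)} .
$$
\end{proposition}

\section{Non-Flatness via Fast Turns}\label{mainSect}

We now work on the finite-dimensional space of $(t,\xi,\sigma)$. Let $\CD$ be the distribution spanned by the $g_i$ and all their iterated brackets with $f+X$ and the $g_j$. It is tangent to the $\xi$-directions, involutive, and invariant under $f+X$. We may assume it has constant rank. It annihilates $Z$, which is not a function of $(t,\sigma)$ alone. So its codimension $\ell$ in the $\xi$-directions is at least 1. Our aim is to show that $\CD$ does not depend on $\sigma$.

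Throughout this section, forms are forms in $d\xi$, taken modulo $dt$ and $d\sigma$. A form whose coefficients are homogeneous polynomials in some variables is \emph{primitive} if the coefficients have no common factor. A nonzero polynomial form depending smoothly on parameters is, on a smaller open set of parameters, a smooth scalar polynomial times a smooth primitive form. Indeed, the polynomial forms of a given degree proportional to it are the solutions of a linear system. These systems have constant rank on an open set, and we take a nonzero solution of least degree.

\subsection{A polynomial form}

The ring of polynomials in $P/p$ and $\mu/p$, with coefficients smooth in $(t,\xi,\theta)$, is preserved by $X$. All the brackets spanning $\CD$ thus have coefficients in this ring. Contract the volume form in $\xi$ with a basis of $\CD$ chosen among them, clear denominators, and take the primitive part. The result is an $\ell$-form
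$$
\Omega(t,\xi,\theta;P,\mu),
$$
homogeneous and polynomial in $(P,\mu)$, with kernel $\CD$.

The form $\Omega$ is decomposable, its kernel is involutive and contains the $g_i$, and its Lie derivative $\CL\Omega$ along $f+X$ is proportional to $\Omega$. These statements are polynomial identities in $(P,\mu)$. They hold on an open cone, and hence for \emph{all} $(P,\mu)$, with $(t,\xi)$ in a small box and $\theta$ in a small interval $I$. Since $p\CL\Omega$ is polynomial and $\Omega$ is primitive,
\begin{equation}\label{inv}
p\,\CL\Omega=\chi\,\Omega,
\end{equation}
where $\chi$ is linear in $(P,\mu)$ with smooth coefficients.

We examine \eqref{inv} at $p=0$, where the yaw rate $E/p$ is infinite. On this hyperplane use the coordinates
$$
\lambda=(P,p_1,\ldots,p_{n-1}).
$$
By primitivity, $\Omega|_{p=0}\neq0$. After shrinking, $\Omega|_{p=0}=E^k\Omega'$ with $\Omega'$ not divisible by $E$. Setting $p=0$ in \eqref{inv} gives
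$$
E\,\partial_\theta\Omega'=(\chi|_{p=0}-kN)\,\Omega' .
$$
Thus $E$ divides the linear form $\chi|_{p=0}-kN$. Multiplying $\Omega$ by a positive function of $(t,\xi,\theta)$, we arrange that $\chi|_{p=0}=kN$. Then $\Omega'$ is independent of $\theta$, and
\begin{equation}\label{boundary}
\Omega|_{p=0}=E^k\,\kappa(t,\xi;\lambda)\,\Omega_0(t,\xi;\lambda),
\end{equation}
with $\kappa$ a nonzero scalar polynomial and $\Omega_0$ primitive. Wherever it is nonzero, $\Omega_0$ is decomposable with involutive kernel.

Let $\CK$ consist of the vectors $Y$ in the $\xi$-directions with $\iota_Y\Omega_0=0$ for all $\lambda$. It depends only on $(t,\xi)$, and we may assume it has constant rank. It is involutive and contains the $g_i$, and
\begin{equation}\label{rank}
\operatorname{rank}\CK\leq\dim\xi-\ell=\operatorname{rank}\CD .
\end{equation}
Choose $t$-dependent coordinates $(\xi',s^1,s^2,\ldots)$ on $\xi$-space in which $\CK$ is spanned by the $\partial/\partial s^i$. Write $s$ for any one of the $s^i$. The form $\Omega_0$ involves only the $d\xi'$. By involutivity $\partial_s\Omega_0$ is proportional to $\Omega_0$, and by primitivity the factor is independent of $\lambda$. Dividing $\Omega_0$ by one of its nonvanishing scalar coefficients, we get $\partial_s\Omega_0=0$.

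Only the $\xi'$-components of a vector field contribute to its contraction with $\Omega_0$. With this understanding,
\begin{equation}\label{bracket}
\iota_{[f,\partial_s]}\Omega_0=-\partial_s(F+UH),\qquad F=\iota_{f_0}\Omega_0,\quad H=\iota_T\Omega_0 .
\end{equation}
Here $F$ and $H$ are polynomial in $\lambda$ and independent of $\theta$.

\subsection{The first-order term}

By \eqref{boundary}, $\iota_{\partial_s}\Omega=p\Psi+O(p^2)$, with $\Psi$ polynomial in $\lambda$. Contract \eqref{inv} with $\partial_s$, using
$$
\iota_{\partial_s}\CL\Omega=\CL(\iota_{\partial_s}\Omega)-\iota_{[f,\partial_s]}\Omega,\qquad Xp=-\nu .
$$
The coefficient of $p$ reads
$$
(E\partial_\theta-\nu)\Psi-E^k\kappa\,\iota_{[f,\partial_s]}\Omega_0=kN\Psi .
$$
By \eqref{bracket}, this is
\begin{equation}\label{first}
(E\partial_\theta-\gamma N-p_1)\big(E^{-k}\Psi\big)=-\kappa\,\partial_s(F+UH).
\end{equation}

Equation \eqref{first} is an ordinary differential equation in $\theta$ with a regular singular point at $E=0$. We can place this point anywhere in $I$ by choosing $P$. Since $n\geq2$, we can also choose its exponent through $p_1$. Every nonnegative integer exponent then imposes a condition on the right-hand side.

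To write these conditions, take $\psi\in I$ and $P=(-\sin\psi,\cos\psi)$, and put $\tau=\tan\frac12(\theta-\psi)$. Then $E=\sin(\theta-\psi)$, $E\partial_\theta=\tau\partial_\tau$ and $N=(1-\tau^2)/(1+\tau^2)$, so
$$
(1+\tau^2)^\gamma\circ(E\partial_\theta-\gamma N-p_1)=(\tau\partial_\tau-\gamma-p_1)\circ(1+\tau^2)^\gamma .
$$
Define constant-coefficient differential operators $C_j$ by the Taylor expansion
\begin{equation}\label{Cj}
(1+\tau^2)^\gamma\,V(\psi+2\arctan\tau)\sim\sum_{j\geq0}(C_jV)(\psi)\,\tau^j .
\end{equation}
Multiply \eqref{first} by $(1+\tau^2)^\gamma$ and expand in powers of $\tau$. When $p_1=j-\gamma$, the coefficient of $\tau^j$ on the left is zero. Hence
\begin{equation}\label{res}
\kappa(\lambda)\;\partial_s\Big(F(\lambda)\,C_j1+H(\lambda)\,(C_jU)(\psi)\Big)=0
\end{equation}
at $\lambda=(-\sin\psi,\cos\psi,j-\gamma,p_2,\ldots,p_{n-1})$, for all $j\geq0$, all $\psi\in I$ and all $p_2,\ldots,p_{n-1}$.

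The factor $\kappa$ can be removed for large $j$. Fix values of $\psi,p_2,\ldots,p_{n-1}$ for which $\kappa$ is a nonzero polynomial in $p_1$. On a smaller $(t,\xi)$-box it has constant degree and bounded roots. For all large $j$, and at every point of this box, the analytic function $\kappa|_{p_1=j-\gamma}$ of $(\psi,p_2,\ldots,p_{n-1})$ is then not identically zero. By continuity the second factor in \eqref{res} vanishes identically.

We can now apply Lemma \ref{rigid} of Appendix \ref{appA} to each component of $F$ and $H$, with the remaining variables fixed. Together with homogeneity in $\lambda$, it gives $\partial_s(F+UH)=0$. By \eqref{bracket},
$$
[f,\CK]\subset\CK\qquad\text{for every }\theta\in I .
$$

Thus $\CK$ is involutive, contains the $g_i$ and is invariant under $f+X$. It follows that $\CD\subset\CK$, and \eqref{rank} gives $\CD=\CK$. Consequently $\partial_sZ=0$ for all $\sigma$. Differentiating in $\theta^{(n+1)}$ and using Proposition \ref{normal}, we find that $q$ is a first integral of $\CD$.

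On first integrals of $\CD$ the total derivative equals $f+X$, which maps them to first integrals of $\CD$. So every $D^lq$ is a function of $(t,\xi,\sigma)$, contrary to Lemma \ref{free}. No flat output can therefore be defined on an open set meeting $\CS$. Flatness is an open condition and $\CC_0$ is dense in $\CC$, so in view of \eqref{limit} we have proved our main result.

\begin{theorem}\label{mainThm}
Let $n\geq2$, let $(A,b)$ be controllable, and suppose that $2cb\notin\{0,1,2,\ldots\}$. Then neither the vessel \eqref{vessel} nor any extension \eqref{ext} of it is flat at a point whose heading jet lies in the closure of $J(\CC)$. In particular, none of these systems is flat at any point on a straight course.
\end{theorem}

A static feedback linearizable system is flat. Theorem \ref{mainThm} therefore excludes linearization on a straight course by any endogenous dynamic feedback. It also excludes any other compensator whose closed loop can be written, near the point, as an extension \eqref{ext}.

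Combining this with Section \ref{flatSect}, a vessel satisfying (H1) and (H2), with $A$ invertible, has three properties. It is flat on an open dense set. Its linear approximation along a steady straight course is controllable at all but finitely many speeds. Every straight course is nevertheless an intrinsic singularity. This applies, for example, to the vessel of \cite{KV} with $\beta>0$ and $2\gamma\notin\mathbb{Z}$, supplemented by a roll equation $\ddot\varphi+d\dot\varphi+\omega^2\varphi=\varepsilon v$ with $\omega\neq0$, however small the coupling $\varepsilon\neq0$.

\appendix

\section{A rigidity lemma for the operators $C_j$}\label{appA}

Throughout this appendix $2\gamma\notin\{0,1,2,\ldots\}$. By \eqref{Cj}, the operator $C_j$ is $C_j(d/d\psi)$, where the polynomials $C_j(z)$ are given by
$$
\sum_{j\geq0}C_j(z)\tau^j=(1+\tau^2)^\gamma e^{2z\arctan\tau}.
$$
These are Meixner--Pollaczek polynomials. Differentiation in $\tau$ gives $C_0=1$, $C_1=2z$ and
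$$
(j+1)C_{j+1}=2zC_j+(2\gamma-j+1)C_{j-1},\qquad j\geq1 .
$$
So $C_j$ has degree $j$ and the parity of $j$. The last coefficient in the recurrence never vanishes, so consecutive $C_j$ are coprime. For odd $j$ it follows that $\gcd(C_j,C_{j+2})=\gcd(C_j,zC_{j+1})=z$. We shall use two consequences:
\begin{itemize}
\item[(a)] $C_j1=0$ for odd $j$, and $C_j1=\binom{\gamma}{j/2}\neq0$ for even $j$;
\item[(b)] if $j$ is odd and $C_jV=C_{j+2}V=0$ on an interval, then $V$ is constant.
\end{itemize}

\begin{lemma}\label{rigid}
Let $s$ range over an interval. Let $F_s(\psi,p_1)$ and $H_s(\psi,p_1)$ be real polynomials in $\cos\psi,\sin\psi,p_1$ of degree at most $d$, depending continuously on $s$. Let $U_s$ be smooth nonconstant functions on an open interval $I$. Suppose that, for all sufficiently large $j$, the function
$$
F_s(\psi,j-\gamma)\,C_j1+H_s(\psi,j-\gamma)\,(C_jU_s)(\psi),\qquad \psi\in I,
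$$
is independent of $s$. Then $F_s(\psi,p_1)+U_s(\theta)H_s(\psi,p_1)$ is independent of $s$.
\end{lemma}

\begin{proof}
Fix a base value of $s$, called $0$. It suffices to show that $U_sH_s-U_0H_0$ is independent of $\theta$. For then $(F_s+U_sH_s)-(F_0+U_0H_0)$ is a polynomial in $\cos\psi,\sin\psi,p_1$. By (a) it vanishes at $p_1=j-\gamma$ for all large even $j$, so it is zero.

There is nothing more to prove if every $H_s$ is zero. Otherwise choose the base value with $H_0\neq0$. Write $H_{s,j}=H_s(\,\cdot\,,j-\gamma)$. For large odd $j$ we have $H_{0,j}\not\equiv0$ and
\begin{equation}\label{odd}
H_{s,j}\,C_jU_s=H_{0,j}\,C_jU_0\qquad\text{on } I .
\end{equation}
Let $\Lambda$ be the set of such $j$ with $C_jU_0\not\equiv0$. It is infinite by (b). For $j\in\Lambda$, equation \eqref{odd} shows that no $H_{s,j}$ is identically zero. Put $Q_{s,j}=H_{0,j}/H_{s,j}$. This is a meromorphic function on $\C$ whose poles have order at most $2d$.

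\medskip
\noindent\emph{Step 1: each $Q_{s,j}$, $j\in\Lambda$, is constant in $\psi$.}
Suppose this fails for some $j$. Then $s\mapsto H_{s,j}$ defines a nonconstant continuous path in a projective space, and so takes uncountably many values there. A real trigonometric polynomial is determined up to a constant factor by its complex zeros and their multiplicities. Hence uncountably many points $\psi_1\in\C$ are poles of some $Q_{s,j}$.

Fix $k\in\Lambda$ with $k\geq j+2d$. Since $C_kC_jU_s=C_jC_kU_s$, equation \eqref{odd} gives
$$
L_sU_0=0,\qquad L_s=C_k\circ Q_{s,j}\circ C_j-C_j\circ Q_{s,k}\circ C_k .
$$
Let $Q_{s,j}$ have a pole of order $i\geq1$ at $\psi_1$. By the Leibniz rule, $L_s$ contains a nonzero constant multiple of $Q_{s,j}^{(k)}\,C_j$, and $Q_{s,j}^{(k)}$ has a pole of order $i+k$. The other terms of the first product have poles of order less than $i+k$. Those of the second have order at most $2d+j\leq k$.

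In particular $L_s\neq0$, so $U_0$ solves a nontrivial linear differential equation with meromorphic coefficients. Fix one such equation, and a subinterval of $I$ on which it is regular and $C_jU_0\neq0$. From there $U_0$ continues analytically to the universal cover of $\C\setminus\Sigma$, for a discrete set $\Sigma$. All the equations $L_sU_0=0$ continue with it. At each of the uncountably many poles $\psi_1\notin\Sigma$, the term of highest pole order forces $C_jU_0$ to vanish. But a nonzero holomorphic function has only countably many zeros. This proves Step 1.

\medskip
\noindent\emph{Step 2: the constant does not depend on $j$.}
Fix $s$. By Step 1, $H_s/H_0$ is independent of $\psi$ for infinitely many values of $p_1$. Hence $H_s=\alpha(p_1)H_0$ for a real rational function $\alpha$. Equation \eqref{odd} becomes
\begin{equation}\label{alpha}
\alpha(j-\gamma)\,C_jU_s=C_jU_0\qquad\text{for all large odd } j .
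\end{equation}
Suppose $\alpha$ is not constant. Then it is injective for large arguments. Apply $C_k$ to \eqref{alpha}, exchange $j$ and $k$, and subtract. This gives $C_kC_jU_s=0$ for all large distinct odd $j,k$. Two applications of (b) give $U_s''=0$, and then \eqref{alpha} and (b) give $U_0''=0$. For an affine function $V$ and odd $j$, we have $C_jV=C_j'(0)V'$. So $\alpha(j-\gamma)=U_0'/U_s'$ for all large $j\in\Lambda$, a contradiction.

Thus $\alpha$ is constant. By \eqref{alpha} and (b), $\alpha U_s-U_0$ is constant. Therefore $U_sH_s-U_0H_0=(\alpha U_s-U_0)H_0$ is independent of $\theta$, as required.
\end{proof}

\section{Remark on the planar vessel and the hovercraft}\label{appB}

When $n=1$, the quantity $p_1$ is a multiple of $p$. It vanishes on the hyperplane $p=0$, so the exponent in \eqref{first} cannot be varied and the infinite family of conditions \eqref{res} is lost. We have not determined whether the non-circular planar vessel of \cite{KV} is flat on a straight course. Nor have we treated $n\geq2$ with $2\gamma\in\{0,1,2,\ldots\}$.

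Hypothesis (H2) cannot simply be dropped. The hovercraft has $n=1$ and $\gamma=1$. Its sway equation says that $\ddot{\bx}+\beta\dot{\bx}$ is parallel to $e$. For $\beta>0$, its position is therefore a flat output on every steady straight course of nonzero speed \cite{SiraRamirez}.

The obstruction also depends on the exact kinematics. Replace $\dot\bx=ue+ve^\perp$ by the small-angle equations $\dot x_1=u$, $\dot x_2=u\theta+v$. Once $x_1(t)$ is prescribed, the remaining equations are \eqref{lin} with $u(t)$ in place of $u_*$. The construction of Section \ref{flatSect} then gives a flat output that is regular on the straight course whenever \eqref{lin} is controllable. Under (H1) and (H2), this approximation is thus flat at an operating point where the vessel itself is not.

\end{document}
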